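# Survivable network polyhedra with even requirements: when do cuts suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kerivin and Mahjoub proved that the cut relaxation of the survivable network design problem is integral in series–parallel graphs with even connectivity types, both when every edge has capacity one and when no edge has a capacity. We ask for which graphs $G$, and for which sets $M$ of capacitated edges, this remains true. We show that the relaxation is integral for all even types and all integer bounds on $M$ if and only if $G$ contains no subdivision of the prism, and no subdivision of $K_4$ in which each of the three branches at some node has at least two edges or is an edge of $M$. Under the same condition it is integral for all even pairwise requirements, and more generally for all even proper functions. When $M$ is empty, the condition says that $G$ has no prism or pyramid minor. The result thus extends both the theorems of Kerivin and Mahjoub and the known characterization for the uniform requirement two.

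*Keywords:* Survivable network; Polyhedron; Cut; Proper function; Forbidden minor

## 1. Introduction

A network withstands link failures when its important nodes are joined by several edge-disjoint paths. In a standard model, each node $v$ of a graph $G=(V,E)$ has a *connectivity type* $r(v)\in\mathbb Z_+$. The *survivable network design problem* (SNDP) asks for a cheapest network in $G$ with $\min\{r(u),r(v)\}$ edge-disjoint paths between any two nodes $u,v$.

Kerivin and Mahjoub [16] proved two theorems for series–parallel graphs with even types. If each edge is available once, the convex hull $\mathrm{SNDP}(G,r)$ of the solutions is given by the cut inequalities and $0\le x\le 1$. If each edge is available in unlimited supply, the convex hull $P(G,r)$ is given by the cut inequalities and $x\ge 0$.

These are the two extreme cases of a model in which only the edges of a set $M$ have bounded supply. This suggests the following question.

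> For which pairs $(G,M)$ do the cut inequalities and the bounds describe the convex hull of the solutions, whatever the even types and the integer bounds on $M$?

We answer it by two forbidden subgraphs (Theorem 4). The answer does not change if node types are replaced by arbitrary even pairwise requirements, or by even proper functions.

### 1.1. Formulation

A function $f:2^V\to\mathbb Z_+$ is *proper* [12] if $f(V)=0$, $f(W)=f(V\setminus W)$ for all $W$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. It is *even* if all its values are even. Symmetric pairwise requirements $r(u,v)$ give the proper function
$$f(W)=\max\{r(u,v):u\in W,\ v\notin W\},$$
where an empty maximum is zero. Node types are the case $r(u,v)=\min\{r(u),r(v)\}$.

Let $M\subseteq E$ and $\ell,h\in\mathbb Z_+^M$. We denote by $Q_M(G,f,\ell,h)$ the polyhedron
$$x(e)\ge 0\qquad\text{for all } e\in E,\tag{1.1}$$
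$$\ell(e)\le x(e)\le h(e)\qquad\text{for all } e\in M,\tag{1.2}$$
$$x(\delta(W))\ge f(W)\qquad\text{for all } \emptyset\ne W\subsetneq V.\tag{1.3}$$
Here $\delta(W)$ is the set of edges with exactly one end in $W$. The polyhedron is *integral* if all its extreme points are integer vectors.

### 1.2. Earlier work on these polyhedra

One line of work restricts the graph to be series–parallel. Integrality was proved for $r\equiv 2$ by Cornuéjols, Fonlupt and Naddef [6] without bounds and by Mahjoub [17] with unit bounds. It was extended to types in $\{0,2\}$ [1,2], to types in $\{0,k\}$ with $k$ even [7], and to all even types [16]. For uniform requirements, Barbato et al. [3] studied box-total dual integrality in these graphs.

A second line fixes $r\equiv2$ and $M=\emptyset$ and determines the graphs. The relaxation is then integral exactly when the connected graph $G$ has no prism or pyramid minor. These obstructions go back to the work of Fonlupt and Naddef [10] on the graphical traveling salesman problem. For the characterization, see Vandenbussche and Nemhauser [18], Ding and Zang [8], and Conforti, Fiorini and Pashkovich [4], who state it for the cut dominant. Conforti and Kaibel [5] described Steiner cut dominants, which correspond to types in $\{0,2\}$, for at most five terminals. Fonlupt and Mahjoub [9] treated the single instance $r\equiv2$ with unit bounds. That is a different question from ours, since we let the types vary.

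Theorem 4 contains the integrality theorems of [16] and the prism–pyramid characterization, and its proof uses neither. Uniform requirements are not preserved when we split a graph along two nodes, but nonuniform requirements with bounds on selected edges are. This reduces the problem to 3-connected graphs without two disjoint cycles, where every tight cut has a shore inducing a tree.

### 1.3. Contents of the paper

Section 2 proves the characterization from five claims, which are established in Section 3. Section 4 treats the cases $M=E$ and $M=\emptyset$ and some consequences. Section 5 discusses the hypotheses.

### 1.4. Definitions and notations

Graphs are finite, undirected and loopless, and parallel edges are allowed. Two parallel edges form a cycle. We write $G(W)$ for the subgraph induced by $W$, $[A,B]$ for the set of edges between disjoint node sets $A$ and $B$, and $\chi^D$ for the incidence vector of $D\subseteq E$.

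The *shores* of the cut $\delta(W)$ are $W$ and $V\setminus W$. The *corners* of two cuts are the four intersections of a shore of one with a shore of the other. The cuts *cross* if all four corners are nonempty. A family of sets is *laminar* if any two members are disjoint or nested. The *children* of a member $S$ are the maximal members properly contained in $S$.

The *prism* consists of two disjoint triangles joined by a perfect matching. The *pyramid* is obtained from $K_4$ by subdividing once each of the three edges at one node. In a subdivision of the prism or of $K_4$, the original nodes are the *branch nodes*, and the paths replacing the edges are the *branches*. As in [16], a graph is *series–parallel* if it contains no subdivision of $K_4$.

A path is *long* if it has at least two edges or consists of an edge of $M$. An *obstruction* of $(G,M)$ is a subgraph of $G$ that is either

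- a subdivision of the prism, or
- a subdivision of $K_4$ with a branch node, the *apex*, whose three branches are long.

## 2. The polyhedron $Q_M(G,f,\ell,h)$

### 2.1. Structural properties

We first describe extreme points without reference to $f$, $\ell$ or $h$. Let $x\in\mathbb R_+^E$, and let $\lambda(u,v)$ be the minimum value $x(\delta(W))$ of a cut separating $u$ from $v$.

A cut $\delta(W)$ is *critical* if its value is an even integer and equals $\lambda(u,v)$ for some $u\in W$ and $v\notin W$. We call $u,v$ *witnesses* of the cut. An edge $e$ is *fixed* if $x(e)=0$, or if $e\in M$ and $x(e)$ is an integer.

A *perturbation* of $x$ is a vector $d\in\mathbb R^E$ with $d(e)=0$ for every fixed edge $e$ and $d(D)=0$ for every critical cut $D$. We say that $x$ is *rigid* if its only perturbation is zero.

The next proof uses the Gomory–Hu tree in the way it is used to separate the inequalities of a proper function [12].

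**Lemma 1.** *If $f$ is even and proper, every extreme point $x$ of $Q_M(G,f,\ell,h)$ is rigid.*

**Proof.** An edge for which (1.1) or (1.2) is tight is fixed. So it suffices to show that a cut with $x(\delta(W))=f(W)=k$ is critical.

By [13], there is a tree $T$ on $V$ such that, for each edge $uv$ of $T$, the components of $T-uv$ are the shores of a minimum $u$–$v$ cut. Let $J$ be the set of edges of $T$ with exactly one end in $W$. Suppose that $\lambda(u,v)<k$ for all $uv\in J$. By (1.3), the shores defined by the edges of $J$ have $f$-value less than $k$.

For a component $U$ of $T-J$, the set $V\setminus U$ is a disjoint union of such shores, so $f(U)=f(V\setminus U)<k$. As $W$ is a disjoint union of such components, $f(W)<k$, a contradiction. Hence $\lambda(u,v)=k$ for some $uv\in J$, and $k$ is even. □

**Lemma 2.** *Let $\delta(W)$ be critical.*

(i) *The cut stays critical if the value of an edge outside it is increased, if nodes of the same shore are identified and loops deleted, or if parallel edges are replaced by one edge carrying the sum of their values.*

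(ii) *If $G$ is connected and $x>0$, both shores induce connected subgraphs.*

**Proof.** The operations in (i) preserve the value of the cut and do not decrease the connectivity between its witnesses. For (ii), moving a component of a shore that contains no witness to the other shore would give a cheaper cut between the witnesses. □

The following is the usual uncrossing argument [6,15]; compare also [16, Lemma 5].

**Lemma 3.** *Suppose that $G$ is connected and $x>0$. Let $\mathcal C$ be an inclusionwise maximal family of pairwise noncrossing critical cuts. Then the incidence vector of every critical cut is a linear combination of those of the cuts in $\mathcal C$.*

**Proof.** Let $p(W)$ be the largest even integer among the values $\lambda(u,v)$ with $u\in W$ and $v\notin W$, or zero if there is none. Then $p$ is proper. For $\emptyset\ne W\subsetneq V$ we have $x(\delta(W))\ge p(W)$, with equality exactly when $\delta(W)$ is critical.

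We use induction on the number of members of $\mathcal C$ crossed by a critical cut $D$. If there are none, then $D\in\mathcal C$. Otherwise let $D$ cross $D'\in\mathcal C$. Choose shores $A$ of $D$ and $B$ of $D'$ so that $A\cap B$ minimizes $p$ among the corners. Then $p(A)\le p(A\setminus B)$ and $p(B)\le p(B\setminus A)$. Moreover,
$$\chi^{D}+\chi^{D'}=\chi^{\delta(A\setminus B)}+\chi^{\delta(B\setminus A)}+2\chi^{[A\cap B,\,V\setminus(A\cup B)]}.$$
Multiplying by $x$ shows that $\delta(A\setminus B)$ and $\delta(B\setminus A)$ are critical and that the last term is zero.

A cut crossing neither $D$ nor $D'$ has a shore inside a shore of $D$, and a shore inside a shore of $D'$. These two shores cannot be complementary, since $D$ and $D'$ cross. So the cut has a shore inside a corner, and it crosses the cut of no corner. The cut $D'$ also crosses the cut of no corner. Thus each of the two new cuts crosses fewer members of $\mathcal C$ than $D$ does, and the induction applies. □

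### 2.2. The characterization

**Theorem 4.** *For a graph $G=(V,E)$ and a set $M\subseteq E$, the following are equivalent.*

(a) *$Q_M(G,f,\ell,h)$ is integral for every even proper function $f$ and all $\ell,h\in\mathbb Z_+^M$.*

(b) *$Q_M(G,f,\mathbf 0,\mathbf 1)$ is integral for every $f$ given by node types in $\{0,2\}$.*

(c) *$(G,M)$ has no obstruction.*

**Proof.** Clearly (a) implies (b).

*(b) implies (c).* We use subdivisions of the familiar fractional points on the prism, the pyramid and $K_4$ (see [4,10,17]). Let $H$ be an obstruction. Its *rims* are the two subdivided triangles in the prism case, and the cycle avoiding the apex in the other case. The three remaining branches are its *legs*.

Give type 2 to the branch nodes and, in the $K_4$ case, to one inner node of each leg that has one. Give type 0 to all other nodes. Put $x=\frac12$ on the rims, $x=1$ on the legs, and $x=0$ elsewhere.

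Consider a cut separating two nodes of type 2. If it separates two branch nodes of a rim, it contains two edges of that rim. It then also contains an edge of a leg or two edges of the other rim. If it does not, it meets all three legs or meets one leg twice. Thus $x$ is feasible.

Let $y$ satisfy with equality all constraints that are tight for $x$. Then $y=0$ outside $H$. At a branch node of a rim, any choice of one edge from each of its three branches gives a tight cut. Hence $y$ is constant on each branch.

Moreover, $y=1$ on each leg. In the prism case, this follows from the tight cuts around the two ends of the leg and around the whole leg. In the $K_4$ case, it follows from the cut around the inner node of type 2, or from the upper bound if the leg is an edge of $M$. The values of $y$ on the three branches of a rim therefore have pairwise sums 1, so they equal $\frac12$. Thus $y=x$, and $x$ is a fractional extreme point.

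*(c) implies (a).* By Lemma 1 it is enough to prove the following statement.

$$\text{If }(G,M)\text{ has no obstruction, every rigid }x\in\mathbb R_+^E\text{ is integer.}\tag{2.1}$$

Let $(G,M,x)$ be a counterexample with $|V|+|E|$ minimum. We use five claims, whose proofs are given in Section 3.

**Claim 1.** *We have $x>0$, and $G$ is connected and has no cut node.*

**Claim 2.** *Either $G$ is simple and 3-connected, or $G$ has at most three nodes and each of its cycles passes through all of them.*

In a simple 3-connected graph, two node-disjoint cycles are joined by three disjoint paths, by Menger's theorem. This gives a subdivided prism. Hence, in both cases of Claim 2,
$$G\text{ has no two node-disjoint cycles.}\tag{2.2}$$

**Claim 3.** *There is a laminar family $\mathcal L$ of node sets, each inducing a tree, whose cuts form a maximal family of pairwise noncrossing critical cuts.*

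**Claim 4.** *If $A$ is a child of $S\in\mathcal L$, then $G(S\setminus A)$ is connected.*

For $S\in\mathcal L$, let $R_S$ be the set of nodes of $S$ that lie in no child of $S$.

**Claim 5.** *Each $S\in\mathcal L$ is of one of two kinds:*

(1) *$S$ is the union of two children, which are joined by exactly one edge $e_S$;*

(2) *$R_S$ is nonempty, $G(R_S)$ is connected, and no edge joins two children of $S$.*

If $S$ is of the first kind, with children $A$ and $A'$, then
$$2\chi^{\{e_S\}}=\chi^{\delta(A)}+\chi^{\delta(A')}-\chi^{\delta(S)}.\tag{2.3}$$
Since critical cuts have even values, $x(e_S)$ is an integer. Let $F$ consist of the fixed edges and the edges $e_S$. Then $x$ is integer on $F$.

If $S$ is of the second kind, put
$$a_S=\chi^{\delta(S)}-\sum_{A\text{ child of }S}\chi^{\delta(A)}.\tag{2.4}$$
This vector is $\pm1$ on $\delta(R_S)$ and zero elsewhere, and $a_Sx$ is an even integer. Let $N$ be the matrix with rows $a_S$. Then
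$$\text{the columns of }N\text{ indexed by }E\setminus F\text{ are linearly independent.}\tag{2.5}$$
Indeed, suppose that $Nd=0$ and that $d$ vanishes on $F$. Induction on $|S|$, using (2.3) and (2.4), gives $d(\delta(S))=0$ for all $S\in\mathcal L$. By Lemma 3, $d$ is a perturbation, so $d=0$.

Let $R_0$ be the set of nodes in no member of $\mathcal L$. The nonempty sets among $R_0$ and the $R_S$ partition $V$, and we call them *regions*. Let $\Gamma$ be the multigraph whose nodes are the regions and whose edges are the edges of $G$ with noninteger value.

An edge inside a region has a zero column, so $\Gamma$ has no loop by (2.5). No node $R_S$ has degree one in $\Gamma$, because $a_Sx$ is an integer. Thus $\Gamma$ has at least one edge and at most one node of degree one, so it contains a cycle.

Let $Z$ be any cycle of $\Gamma$, and let $m$ be its length. Its $m$ columns are independent and vanish outside the rows of its nodes. Hence $Z$ avoids $R_0$, and its nodes and edges define a nonsingular $m\times m$ submatrix $N_Z$. As the regions $R_S$ are connected, $Z$ extends to a cycle $C$ of $G$ within the union of its regions.

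*Case 1: $R_0\ne\emptyset$.* Take $z\in R_0$. The cycle $C$ misses $z$, so $G$ is simple and 3-connected. Let $e$ be any edge between $z$ and $C$. Its column has exactly one nonzero entry, and that entry lies in a row of $N_Z$. The column is therefore a combination of the columns of $Z$, and $e\in F$ by (2.5).

Since $z$ lies in no member of $\mathcal L$, the edge $e$ is not of the form $e_S$. So $e$ is fixed, and $x(e)>0$ gives $e\in M$. Consequently every path from $z$ to $C$ is long. By Menger's theorem there are three such paths that share only $z$ and meet $C$ only at their ends. Together with $C$ they form an obstruction, a contradiction.

*Case 2: $R_0=\emptyset$.* Every nonisolated node of $\Gamma$ has degree at least two. By (2.5), $\Gamma$ has no more edges than nonisolated nodes. So its edges form node-disjoint cycles, and by (2.2) $Z$ is the only one.

Take an edge $g$ of $Z$. Proceeding along the path $Z-g$, choose signs $\varepsilon_S=\pm1$ so that $a=\sum_S\varepsilon_Sa_S$ vanishes on the edges of this path. The sum runs over all rows of $N$, and the signs of the rows outside $Z$ are arbitrary.

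As $R_0=\emptyset$, every column of $N$ has zero or two nonzero entries, so all entries of $a$ lie in $\{0,\pm2\}$. As $N_Z$ is nonsingular, $a(g)\ne0$. Now $ax$ is an even integer, and so is $a(e)x(e)$ for each $e\ne g$. Hence $2x(g)$ is even, although $x(g)$ is not an integer. This contradiction proves (2.1) and the theorem. □

For pairwise requirements, inequalities (1.3) can be separated by maximum flow computations. An optimal extreme point can therefore be found in polynomial time [14].

**Corollary 5.** *If $(G,M)$ has no obstruction, the SNDP with even pairwise requirements, integer bounds on $M$ and nonnegative rational weights can be solved in polynomial time, all numbers being encoded in binary.*

## 3. Proofs of the claims

In this section $(G,M,x)$ is the minimum counterexample to (2.1).

**Proof of Claim 1.** Deleting an edge of value zero changes the value of no cut and preserves rigidity. So $x>0$ by minimality.

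Suppose that $G$ is disconnected. A nonempty critical cut has both witnesses in one component. It lies in that component and is critical there. A perturbation of the restriction of $x$ to a component thus extends by zeros to a perturbation of $x$. So all these restrictions are rigid, and hence integer, a contradiction.

Suppose that $G$ is the union of two subgraphs, each with an edge, that share only a node $s$. By Lemma 2(ii), the shore of a critical cut that avoids $s$ lies in one of the two subgraphs. Identifying the other subgraph to $s$ shows that the cut is critical in the first. Again both restrictions are rigid, and hence integer, a contradiction. □

A *2-separation* is a partition of $E$ into sets $E_1,E_2$, each with at least two edges, such that the subgraphs $H_1,H_2$ they form share exactly two nodes $s,t$. We shall show that $G$ has none. For the next three lemmas, suppose that one is given.

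By Claim 1, any two edges of $G$ lie on a common cycle. So every edge of $H_i$ lies on an $s$–$t$ path of $H_i$, and $H_i$ is connected. Let $G_i$ be $H_i$ with a new edge $g_i=st$, and let $M_i=(M\cap E_i)\cup\{g_i\}$.

**Lemma 6.** *For $i=1,2$, every rigid vector of $(G_i,M_i)$ is integer.*

**Proof.** Each $H_j$ contains a long $s$–$t$ path. Otherwise $H_j$ would consist of at least two parallel edges outside $M$, and the vector with entries $1$ and $-1$ on two of them would be a perturbation of $x$.

Replacing $g_i$ by a long path of the other side turns any obstruction of $(G_i,M_i)$ into one of $(G,M)$. So $(G_i,M_i)$ has no obstruction. Since $G_i$ is smaller than $G$, statement (2.1) holds for it. □

Let $c_i$ be the minimum value of an $s$–$t$ cut of $H_i$, and let $D$ be a critical cut of $G$.

If $D$ does not separate $s$ from $t$, its shore avoiding them is connected, and so lies in $V(H_i)\setminus\{s,t\}$ for some $i$. We then say that $D$ is *inside* $H_i$.

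If $D$ separates $s$ from $t$, then $D_i=D\cap E_i$ is an $s$–$t$ cut of $H_i$. We say that $D$ is *loose in* $H_i$ if $x(D_i)>c_i$.

**Lemma 7.** *Let $\{i,j\}=\{1,2\}$ with $c_i\le c_j$, and let $D$ be a critical cut that is loose in $H_i$. Then $c_i=c_j=x(D_j)$. Moreover, every minimum $s$–$t$ cut $B$ of $H_i$ is disjoint from $D_i$, and $D_i\cup B$ is a critical cut inside $H_i$.*

**Proof.** Write $D=\delta(W)$ with $t\in W$, and take witnesses $u\in W$ and $v\notin W$. Let $X\subseteq V(H_i)$ be the shore of $B$ containing $t$, and put $W_i=W\cap V(H_i)$.

The set $W'=(W\setminus W_i)\cup X$ defines the cut $D_j\cup B$, which is cheaper than $D$. Hence $u\notin W'$ or $v\in W'$. In the first case put $Y=W_i\setminus X$, and in the second put $Y=X\setminus W_i$.

Then $Y\subseteq V(H_i)\setminus\{s,t\}$, the set $Y$ separates $u$ from $v$, and $\delta(Y)\subseteq D_i\cup B$. Therefore
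$$x(D)\le x(\delta(Y))\le x(D_i\cup B)\le x(D_i)+c_i\le x(D_i)+c_j\le x(D_i)+x(D_j)=x(D).$$
Equality holds throughout. Since $x>0$, all the assertions follow. □

We may now number the sides so that $c_1\ge c_2$ and
$$\text{if some critical cut is loose in }H_2,\text{ then some critical cut is loose in }H_1.\tag{3.1}$$
Indeed, if $c_1\ge c_2$ and (3.1) fails, Lemma 7 gives $c_1=c_2$, and we exchange the sides.

Choose an even integer $k\ge c_1+c_2$. Define $x_i$ on $G_i$ to agree with $x$ on $E_i$, and put
$$x_1(g_1)=c_2,\qquad x_2(g_2)=k-c_2.\tag{3.2}$$
Let $U_i$ be the space of vectors $d_i\in\mathbb R^{E_i\cup\{g_i\}}$ that vanish on the fixed edges of $E_i$ and sum to zero on every critical cut of $(G_i,x_i)$. We do not require $d_i(g_i)=0$, even if $g_i$ is fixed.

**Lemma 8.** *Let $d_1\in U_1$ and $d_2\in U_2$ satisfy $d_1(g_1)+d_2(g_2)=0$. Then the vector $d\in\mathbb R^E$ that agrees with $d_i$ on $E_i$ is a perturbation of $x$.*

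**Proof.** Clearly $d$ vanishes on the fixed edges. Note that for each minimum $s$–$t$ cut $B$ of $H_2$, the set $B\cup\{g_2\}$ is a minimum $s$–$t$ cut of $G_2$ of value $k$. It is therefore critical, and
$$d(B)=-d_2(g_2).\tag{3.3}$$
Let $D$ be a critical cut of $G$. We show that $d(D)=0$.

*Case 1: $D$ is inside $H_i$.* Take a minimum $s$–$t$ cut of the other side $H_j$. Identify its shores to $s$ and $t$, and merge its edges into $g_i$. This produces $G_i$ with value $c_j$ on $g_i$. Since $c_j\le x_i(g_i)$ and $g_i\notin D$, Lemma 2(i) shows that $D$ is critical in $(G_i,x_i)$. So $d(D)=0$.

*Case 2: $D$ separates $s$ from $t$ and is not loose in $H_2$.* Perform the same operation on $H_2$, using the minimum cut $D_2$. By Lemma 2(i), $D_1\cup\{g_1\}$ is critical in $(G_1,x_1)$, so
$$d(D_1)=-d_1(g_1).\tag{3.4}$$
Adding (3.3) for $B=D_2$ gives $d(D)=0$.

*Case 3: $D$ is loose in $H_2$.* By Lemma 7, $c_1=c_2$ and $D_1$ is a minimum $s$–$t$ cut of $H_1$. Let $B$ be a minimum $s$–$t$ cut of $H_2$. Lemma 7 and Case 1 give $d(D_2)+d(B)=0$. Hence $d(D_2)=d_2(g_2)$ by (3.3).

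By (3.1), some critical cut $D'$ is loose in $H_1$. As $c_1=c_2$, Lemma 7 applies to $D'$, with $D_1$ as the minimum cut. It shows that $D'$ is not loose in $H_2$, so (3.4) holds for $D'$. Together with Case 1, it also gives $d(D'_1)+d(D_1)=0$. Hence $d(D_1)=d_1(g_1)$, and $d(D)=d_1(g_1)+d_2(g_2)=0$. □

**Proof of Claim 2.** Suppose that $G$ has a 2-separation. Applying Lemma 8 with the zero vector on one side, and using the rigidity of $x$, we obtain
$$d_i\in U_i\text{ and }d_i(g_i)=0\quad\text{imply}\quad d_i=0.\tag{3.5}$$
If both $U_1$ and $U_2$ were nonzero, we could choose $d_1(g_1)=1$ and $d_2(g_2)=-1$. Lemma 8 would then give a perturbation of $x$, which is nonzero by (3.3). So $U_i=\{0\}$ for some $i$. Then $x_i$ is rigid, and it is integer by Lemma 6.

Let $j$ be the other index. By (3.2), $x_j(g_j)=k-x_i(g_i)$ is an integer. As $g_j\in M_j$, this edge is fixed. By (3.5), $x_j$ is rigid, so it is integer too. Thus $x$ is integer, a contradiction. Hence $G$ has no 2-separation.

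If $|E|\le3$, Claim 1 shows that $G$ has two nodes or is a triangle. Let $|E|\ge4$. Two parallel edges would form one side of a 2-separation, so $G$ is simple and has at least four nodes. If $G-\{s,t\}$ were disconnected for some nodes $s,t$, the edges meeting one of its components would form one side of a 2-separation. So $G$ is 3-connected. □

**Proof of Claim 3.** Take a maximal family of pairwise noncrossing critical cuts, and a node $\rho$. The shores $W$ of these cuts that avoid $\rho$ form a laminar family. Put $W$ in $\mathcal L$ if $G(W)$ is acyclic, and put $V\setminus W$ in $\mathcal L$ otherwise. By Lemma 2(ii) and (2.2), every member of $\mathcal L$ induces a tree.

To check laminarity, consider two shores $W,W'$ avoiding $\rho$. If both are acyclic, nothing has changed. If both contain cycles, they are nested by (2.2), and so are their complements. If only $W'$ contains a cycle, then $W\subseteq W'$ or $W\cap W'=\emptyset$. In that case $W$ is disjoint from $V\setminus W'$ or contained in it. □

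**Proof of Claim 4.** Suppose that $G(S\setminus A)$ has at least two components. Then $|V|\ge4$, so $G$ is 3-connected. Let $u\in S$ and $u'\notin S$ be witnesses of $\delta(S)$. Let $v\in A$ and $v'\notin A$ be witnesses of $\delta(A)$.

*Case 1: some component $K$ contains neither $u$ nor $v'$.* Every edge leaving $K$ ends in $A$ or outside $S$, so
$$x(\delta(S\setminus K))+x(\delta(A\cup K))=x(\delta(S))+x(\delta(A)).$$
The set $S\setminus K$ separates $u$ from $u'$, and $A\cup K$ separates $v$ from $v'$. Each term on the left is thus at least the corresponding term on the right. So they are equal, and $\delta(A\cup K)$ is critical.

Every child of $S$ other than $A$ is connected, so it lies in $K$ or misses $A\cup K$. Hence $\mathcal L\cup\{A\cup K\}$ is laminar. By maximality, $A\cup K$ or its complement belongs to $\mathcal L$. But $A\subsetneq A\cup K\subsetneq S\subsetneq V$. The first possibility contradicts the fact that $A$ is a child of $S$. The second contradicts the laminarity of $\mathcal L$, since the complement and $S$ are neither disjoint nor nested.

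*Case 2: there is no such component.* Then there are exactly two components, $K\ni u$ and $K'\ni v'$. The set $K$ separates $u$ from $u'$, and $K'$ separates $v'$ from $v$. Thus
$$x(\delta(S))+x(\delta(A))\le x(\delta(K))+x(\delta(K'))=x(\delta(S))+x(\delta(A))-2x([A,V\setminus S]).$$
It follows that $[A,V\setminus S]=\emptyset$. As $G(S)$ is a tree and $G(A)$ is connected, exactly one edge joins $A$ to each of $K$ and $K'$. So $|\delta(A)|=2$, which is impossible in a 3-connected graph. □

**Proof of Claim 5.** By Claim 4, exactly one edge of the tree $G(S)$ leaves each child of $S$. If this edge joins two children, no edge of $G(S)$ leaves their union, and $S$ is of the first kind.

Otherwise each child is attached by a single edge to $R_S$, and $R_S=S$ if there is no child. So $R_S$ is nonempty. A path of $G(S)$ between two nodes of $R_S$ cannot enter a child, so $G(R_S)$ is connected. □

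## 4. The polyhedra $\mathrm{SNDP}(G,r)$ and $P(G,r)$

When $M=E$, every branch is long. Since the prism contains a subdivision of $K_4$, condition (c) then says that $G$ is series–parallel. This extends [16, Theorem 8] from node types to proper functions.

**Theorem 9.** *The polytope given by $0\le x\le 1$ and (1.3) is integral for every even proper function $f$ if and only if $G$ is series–parallel.*

When $M=\emptyset$, the obstructions are the subdivisions of the prism and of the pyramid. Both graphs have maximum degree three, so containing a subdivision of one is the same as having it as a minor. This gives the exact range of validity of [16, Theorem 14].

**Theorem 10.** *Inequalities (1.1) and (1.3) describe $P(G,r)$ for all even type vectors $r$ if and only if $G$ has no prism or pyramid minor. In that case they define an integral polyhedron for every even proper function.*

This class contains $K_5$, which has too few nodes to contain either minor. It also contains every $K_{3,n}$, since the edges of any minor of $K_{3,n}$ can be covered by three nodes, whereas the prism and the pyramid need four.

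Wheels illustrate the mixed case. A wheel has no two disjoint cycles, and each subdivision of $K_4$ in it consists of the outer cycle and three spokes. Every branch node is an end of one of these spokes. So integrality for even proper functions survives arbitrary integer bounds on the whole outer cycle, but it can be lost by bounding three spokes.

Theorem 4 also gives information about odd requirements, because $2Q_M(G,f,\ell,h)=Q_M(G,2f,2\ell,2h)$.

**Corollary 11.** *If $(G,M)$ has no obstruction, the extreme points of $Q_M(G,f,\ell,h)$ are half-integer for every proper $f$ and all $\ell,h\in\mathbb Z_+^M$. In particular, the cut relaxation (1.1), (1.3) of the Steiner forest problem is half-integral in graphs with no prism or pyramid minor.*

For $T\subseteq V$ with $|T|\ge2$, the *Steiner cut dominant* [5] is the sum of $\mathbb R_+^E$ and the convex hull of the incidence vectors of the cuts separating two nodes of $T$. For $T=V$, the next statement is the result of [4].

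**Corollary 12.** *Let $G$ be connected, with no prism or pyramid minor. For every $T\subseteq V$ with $|T|\ge2$, the Steiner cut dominant is described by $y\ge0$ and inequalities $ay\ge2$ with $a\in\{0,1,2\}^E$.*

**Proof.** Give type 2 to the nodes of $T$ and type 0 to the others. By blocking duality [11], the dominant consists of the vectors $y\ge0$ with $ay\ge2$ for every extreme point $a$ of the system (1.1), (1.3). These points are integer by Theorem 10. Their entries are at most 2, since an edge of larger value would occur in no tight constraint. □

## 5. Concluding remarks

We have determined the pairs $(G,M)$ for which the cut relaxation is integral for all even types and all integer bounds on $M$. If integrality fails for some even proper function and some bounds, it already fails for types in $\{0,2\}$ and unit upper bounds.

Both hypotheses on $f$ matter. On a triangle with all types equal to one, the vector with all entries $\frac12$ is an extreme point.

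Proper functions also cannot be replaced by the weakly supermodular functions of [15]. Take a triangle $abc$ with a pendant edge $az$, and let $M=\{az\}$, $\ell(az)=0$ and $h(az)=1$. Let $f$ be 2 on $\{a\},\{b\},\{c\}$ and their complements, and 0 elsewhere. This function is weakly supermodular, because it is symmetric, nonnegative, and zero on the shores of crossing cuts. The point with $x(az)=1$, $x(ab)=x(ac)=\frac12$ and $x(bc)=\frac32$ is extreme.

Our proof concerns only the primal polyhedron. For uniform requirements without bounds, Ding and Zang [8] also studied half-integer dual solutions. We do not know whether, in the absence of obstructions, every nonnegative integer weight vector admits a half-integer optimal dual solution for all feasible even proper requirements.
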